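# How Many Fingerprints Catch One Colluder? The Optimal Order under the Marking Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Fingerprints let a platform recognize the copies of a model that it has distributed, but hosts can combine their copies to hide. We consider $N$ copies, each carrying a subset of the fingerprints, and a coalition of at most $K$ copies that is bound only by the marking assumption. For all $N\ge3$, $2\le K\le N$ and $0<\delta\le1/2$, we prove that the number of fingerprints needed to name one member with probability $1-\delta$ is

$$\Theta\!\left(K^2\,\frac{\ln^2(N/(K\delta))}{\ln(N/\delta)}\right).$$

For unrestricted coalitions and constant error this is $\Theta(N^2/\ln N)$, a factor $\ln^2N$ below the length of Tardos codes. We also show that $(2+o(1))K^2\ln(2N/(K\delta))$ fingerprints suffice as $K\to\infty$. For $K=\Theta(\sqrt N)$ and constant error, this is asymptotically half of the capacity benchmark $2K^2\ln N$.

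## 1. Introduction and Motivation - Why Count Fingerprints?

### 1.1. Fingerprinted Models

The Open, Monetizable, and Loyal framework (OML) distributes model weights after embedding secret (key, response) pairs in each copy. The platform later sends the keys to a suspicious service to learn which copy is running there. A model can store only a limited number of these pairs, so their number is the main cost of a defense.

A host with several copies can compare their outputs and answer strategically when they differ. For such a worst-case coalition of size at most $K\le\sqrt{N/2}$, Proposition B.2 of (OML) names one member using $O\big(\binom NK K\log(N/\delta)\big)$ fingerprints. Nasery et al. (2025) obtain $O(2^KK^{K+1}\log(N/\delta))$.

### 1.2. Landscape of Known Bounds

The same problem was posed for digital documents by Boneh & Shaw (1998), and that literature has much stronger bounds.

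* **Order of growth.** Tardos (2008) achieves $O(K^2\log(N/\delta))$. To our knowledge this is the best previous order for every $K\ge2$. His lower bound matches it when $N/\delta$ exceeds $K$ by a fixed power of $K$. See also Peikert et al. (2003). This does not cover, for example, coalitions of linear size with constant error.

* **Leading constant.** For large $K$, Laarhoven & de Weger (2011) prove that $(\pi^2/2+o(1))K^2\ln(N/\delta)$ suffices. The capacity analyses of Amiri & Tardos (2009) and Huang & Moulin (2012), in which $N\to\infty$ before $K\to\infty$, lead to the benchmark $2K^2\ln N$. Oosterwijk et al. (2015) and Laarhoven (2014) give efficient decoders for this benchmark.

### 1.3. New Approach: Pools and Traps

A Tardos decoder waits for one model to score higher than any innocent model plausibly could. When a large share of the models is guilty, less evidence is enough. Our main scheme has three ingredients.

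* **Pools.** Models are secretly grouped, and models in a group receive correlated fingerprints. With about $s$ members per pool, a coalition of size $K$ leaves as much evidence on its pools as a coalition of size $K/s$ leaves on individuals.

* **Traps.** A few groups have small prescribed sizes. The coalition cannot tell a trap from a pool in which it has equally many members, so it leaves evidence on traps as well. By comparing consecutive trap sizes, the platform finds traps whose members are mostly guilty.

* **Individual noise.** Each model deviates randomly from its group. A coalition that concentrates the evidence on a few pools then exposes an individual member.

The closest precedent for pools is the reduction of Steinke & Ullman (2015), who duplicate rows of a Tardos code to obtain a bound of the form $n^2/\log(1/\delta)$ for $(1,\delta)$-differential privacy. Their reduction chooses the dataset and invokes group privacy. Our platform does not choose the coalition and must name an individual, which is the purpose of the traps and the individual noise.

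## 2. Introducing the Problem - Tracing a Worst-case Coalition

### 2.1. Schemes and Security

A *scheme* with $M$ fingerprints draws a secret random matrix $X\in\{0,1\}^{N\times M}$, together with any auxiliary secrets. Model $i$ carries fingerprint $t$ when $X_{it}=1$. The platform queries keys, possibly adaptively, and observes $y_t=1$ if the target response to key $t$ is returned and $y_t=0$ otherwise. It then names one model or abstains.

**Threat model.** A coalition $C\subseteq[N]$ is fixed independently of the secrets. It sees its own rows of $X$ and computes $y\in\{0,1\}^M$ by any randomized strategy. Write $x_t=(X_{it})_{i\in C}$. A strategy is *admissible* if it obeys the marking assumption: $y_t=1$ when $x_t=\mathbf 1$, and $y_t=0$ when $x_t=\mathbf 0$.

**Guarantees.** A scheme is *$(K,\delta)$-tracing* if it names a member of $C$ with probability at least $1-\delta$ whenever $1\le|C|\le K$ and the strategy is admissible. It is *sound* if it names a model outside $C$ with probability at most $\delta$ for every $C$ and every strategy. Soundness thus covers empty coalitions, oversized coalitions and inadmissible strategies.

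### 2.2. Main Results

Throughout, $K\le N$, $0<\delta\le1/2$, and

$$L=\ln\frac{N}{K\delta}\ge\ln2,\qquad\text{so that}\qquad\ln(N/\delta)=L+\ln K.$$

**Theorem 2.1.** *For $N\ge3$, $2\le K\le N$ and $0<\delta\le1/2$, the least number of fingerprints in a $(K,\delta)$-tracing scheme is*

$$\Theta\!\left(\frac{K^2L^2}{\ln(N/\delta)}\right),$$

*with absolute implied constants. The upper bound is attained by a sound scheme with nonadaptive queries. The lower bound also holds for the worst-case number of adaptive queries, and for the worst-case number of fingerprints in a single model, however large $M$ is.*

The saving over Tardos codes has order $(1+\ln K/L)^2$, which tends to infinity exactly when $L=o(\ln K)$. At $K=N$ the optimum is $\Theta\big(N^2\ln^2(1/\delta)/\ln(N/\delta)\big)$.

In the range $K\le\sqrt{N/2}$ of (OML), the order achieved by Tardos is already optimal. There we improve the leading term.

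**Theorem 2.2.** *For every $\varepsilon>0$ there is $K_0(\varepsilon)$ such that, for all $N\ge K\ge K_0(\varepsilon)$ and $0<\delta\le1/2$, some sound nonadaptive $(K,\delta)$-tracing scheme uses at most*

$$(2+\varepsilon)K^2\ln\frac{2N}{K\delta}$$

*fingerprints.*

For fixed $\delta$ and $K=N^{\gamma+o(1)}$ with $0<\gamma<1$, this is $(2-2\gamma+o(1))K^2\ln N$. Both of our decoders use $O(NM)$ operations on real numbers.

*Proof of Theorem 2.1.* The lower bounds are Proposition 5.1. Let $K_1$ be the constant of Proposition 3.1. If $K\ge K_1$ and $L\le(\ln K)/300$, that proposition gives the upper bound, since $\ln(N/\delta)\le2\ln K$.

Otherwise $\ln(N/\delta)=O(L)$, so $O(K^2L)$ fingerprints are allowed. Apply Theorem 2.2 with $\varepsilon=1$ to $K_0(1)N$ models and coalition bound $K_0(1)K$. Distribute only $N$ of the models, and abstain if an undistributed one is named. ∎

## 3. Large Coalitions - Pools and Traps

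**Proposition 3.1.** *There is an absolute constant $K_1$ such that, if $K\ge K_1$ and $L\le(\ln K)/300$, some sound nonadaptive $(K,\delta)$-tracing scheme uses $O(K^2L^2/\ln K)$ fingerprints.*

The hypothesis gives $N\le K^{1+1/300}$ and $\delta\ge K^{-1/300}$. We can therefore discard events of probability $O(K^{-1/3})$. In this section all implied constants are absolute and $K$ is sufficiently large.

### 3.1. Construction

**Parameters.** Put

$$s=\frac{\ln K}{300L},\qquad G=\lceil K/s\rceil,\qquad A=\lceil4s\rceil,\qquad n=\lceil K^{1/4}\rceil,$$

$$M=\lceil1600^2G^2\ln K\rceil,\qquad Z=25\sqrt{M\ln K},\qquad\tau_a=(102/\delta)^aA\ln K.$$

Then $1\le s\le\ln K$, $M=O(K^2L^2/\ln K)$, and

$$M\ge K^2/\ln K,\qquad M\ge64GZ.\tag{1}$$

**Cells.** There are $G$ pools, and there are $n$ traps of each size $a\in\{1,\dots,A\}$. A *cell* is a pool or a trap. The traps have $\nu=nA(A+1)/2=O(K^{1/4}\ln^2K)$ slots in total. In particular $\nu\le G/3$, and there are at most $2G\le2N$ cells.

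Place each model in a uniformly random pool, independently. Then fill the trap slots with a uniformly random sequence of distinct models, removing these from their pools. Let $c(i)$ be the resulting cell of model $i$.

**Fingerprints.** On $(-1,1)$ define

$$\varphi(u)=\frac{315}{256}(1-u^2)^4,\qquad\psi(u)=-\frac{\varphi'(u)}{\varphi(u)}=\frac{8u}{1-u^2}.$$

Extended by zero, $\varphi$ is a continuously differentiable probability density on $\mathbb R$. Under this density, $\mathbb E\psi=0$ and $\mathbb E\psi^4=2016<7^4$.

For each $t$, draw $\theta_t$ uniformly from $[-2,2]$. Draw $\xi_{ct}$ for each cell and $\zeta_{it}$ for each model from $\varphi$. All draws are independent. Set

$$X_{it}=\mathbb 1\{\theta_t+\xi_{c(i),t}+\zeta_{it}>0\}.$$

**Tracing.** Query every key and compute

$$S_i=\sum_ty_t\psi(\zeta_{it}),\qquad T_c=\sum_ty_t\psi(\xi_{ct}).$$

A cell is *flagged* if $T_c>Z$. Let $W_a$ be the number of flagged traps of size $a$.

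1. If some model has $S_i>Z$, name such a model.
2. Otherwise take the smallest $a\in\{1,\dots,A\}$ with $W_a\ge\tau_a$. Name a uniformly random member of a uniformly random flagged trap of size $a$.
3. If there is no such $a$, abstain.

### 3.2. Scores of Models and Cells

Fix a coalition $C$ of size $k$ and a strategy. The *count* $b_c$ of a cell is the number of members of $C$ in it. A cell is *occupied* if $b_c\ge1$.

We begin with a two-level form of the integration by parts used in tracing attacks (Tardos, 2008; Dwork et al., 2015; Cai et al., 2023).

**Lemma 3.2.** *Let $C$ be nonempty, condition on the assignment of models to cells, and consider one fingerprint, omitting the index $t$. Put $\Psi=\sum_{c:\,b_c\ge1}\psi(\xi_c)$. For every $f:\{0,1\}^C\to\mathbb R$ and every cell $c$,*

$$\mathbb E[f(x)\psi(\xi_c)]=\sum_{i\in C\cap c}\mathbb E[f(x)\psi(\zeta_i)],\qquad\mathbb E[f(x)\Psi]=\frac{f(\mathbf 1)-f(\mathbf 0)}4.$$

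*Proof.* Add $\eta$ to each variable in some subset of the $\xi$'s and $\zeta$'s. Absorb the shift into their densities and differentiate under the integral sign. The derivative of $\mathbb Ef(x)$ at $\eta=0$ is the expectation of $f(x)$ times the sum of $\psi$ over the shifted variables.

Shifting $\xi_c$ affects $x$ exactly as shifting all $\zeta_i$ with $i\in C\cap c$ does. This gives the first identity.

Shifting $\xi_c$ for all occupied cells affects $x$ exactly as shifting $\theta$ does. The mean $g(\theta)$ of $f(x)$ at a fixed $\theta\in\mathbb R$ is continuous, with $g(2)=f(\mathbf 1)$ and $g(-2)=f(\mathbf 0)$. Differentiating $\frac14\int_{-2}^2g(\theta+\eta)\,d\theta$ at $\eta=0$ gives the second identity. ∎

**Lemma 3.3.** *With probability $1-O(K^{-1/2})$, the following all hold.*

*(a) $S_i\le Z$ for every $i\notin C$.*

*(b) $T_c\le\sum_{i\in C\cap c}S_i+(b_c+1)Z$ for every cell. In particular, every flagged cell is occupied.*

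*(c) If $1\le k\le K$ and the strategy is admissible, then $\sum_{c:\,b_c\ge1}T_c\ge8GZ$.*

*Proof.* Condition on the cell assignment, so that the variables for different $t$ are i.i.d. Apply Lemma A.1 with $V_t=x_t$ and $z=2\ln K$, noting that $7\sqrt{12}<25$.

For (a), take $D_t=\psi(\zeta_{it})$ and $\beta=7$. For (b), take

$$D_t=\psi(\xi_{ct})-\sum_{i\in C\cap c}\psi(\zeta_{it}),\qquad\beta=7(b_c+1).$$

The condition $\mathbb E[D_t\mid x_t]=0$ follows from Lemma 3.2 for occupied cells, and from independence in the other cases. By (1), the total failure probability is at most $3N(K^{-2}+4/M)=O(K^{-1/2})$.

For (c), let $h(x)=\mathbb E[\Psi\mid x]$. Apply Lemma 3.2 to indicators of single patterns. It shows that $h(x)=0$ almost surely on $\{x\ne\mathbf 0,\mathbf 1\}$, and that $\mathbb E[h(x)\mathbb 1\{x=\mathbf 1\}]=1/4$. By admissibility,

$$\sum_{c:\,b_c\ge1}T_c=\sum_th(x_t)\mathbb 1\{x_t=\mathbf 1\}+\sum_ty_t\big(\Psi_t-h(x_t)\big).$$

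The first sum has i.i.d. terms and mean $M/4$. Given the coalition's rows and coins, the terms of the second sum are independent and centered. Each sum thus has variance at most $M\,\mathbb E\Psi^2\le49KM$. By Chebyshev's inequality, the total is at least $M/8\ge8GZ$ except with probability $O(K/M)$. ∎

### 3.3. Traps Are Indistinguishable from Pools

For $1\le b\le a\le A$, let $w_{a,b}$ be the number of flagged traps of size $a$ and count $b$. Let $q_b$ be the flagged fraction among *all* cells of count $b$, with $q_b=0$ if there are none. Put

$$\rho=\frac kN,\qquad\mu_{a,b}=n\binom ab\rho^b(1-\rho)^{a-b}.$$

**Lemma 3.4.** *For every coalition and strategy, with probability $1-O(K^{-1/3})$,*

$$\tfrac14\mu_{a,b}q_b-2\ln K\le w_{a,b}\le4\mu_{a,b}q_b+3\ln K\qquad\text{for all }1\le b\le a\le A.\tag{2}$$

The coalition can influence the fractions $q_b$, but the same fractions govern traps of every size.

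*Proof.* Let $n_{a,b}$ be the number of traps of size $a$ and count $b$. If the slots were filled with replacement, $n_{a,b}$ would be binomial with mean $\mu_{a,b}$. The two ways of filling the slots differ in total variation by at most $\nu^2/N=O(K^{-1/3})$. By (A.1) and a union bound, except with probability $O(K^{-1/3})$,

$$\tfrac12\mu_{a,b}-\ln K\le n_{a,b}\le2\mu_{a,b}+\ln K\qquad\text{for all }a,b.\tag{3}$$

Now condition on all counts $(b_c)$. The law of the cell assignment is invariant under permutations of the models. Its restriction to $C$ is therefore conditionally uniform among the maps with these counts.

Let $\pi$ be any permutation of the cells that preserves counts. Move each $i\in C$ to the cell $\pi(c(i))$, and move each sequence $(\xi_{ct})_t$ to the cell $\pi(c)$. This preserves the conditional joint law of $(c(i))_{i\in C}$, $\theta$, $\xi$, $\zeta$ and the coalition's coins. It leaves the coalition's rows, and hence $y$, unchanged. It replaces the set of flagged cells by its image under $\pi$.

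Consequently, given the counts and the fractions $(q_b)$, the flagged cells of count $b$ form a uniformly random subset of the prescribed size. So $w_{a,b}$ is conditionally hypergeometric with mean $n_{a,b}q_b$. By (A.1), except with probability $2A^2/K$,

$$\tfrac12n_{a,b}q_b-\ln K\le w_{a,b}\le2n_{a,b}q_b+\ln K\qquad\text{for all }a,b.$$

Together with (3) and $q_b\le1$, this gives (2). ∎

### 3.4. Security Analysis

*Proof of Proposition 3.1.* Work on the events of Lemmas 3.3 and 3.4.

**Innocent models are rarely named.** This part applies to every coalition and strategy. By Lemma 3.3(a), step 1 can name only a member of $C$.

Suppose step 2 selects size $a$. Every flagged trap is occupied, so the final random choice is innocent with probability

$$\frac1{W_a}\sum_{b=1}^{a-1}\frac{a-b}a\,w_{a,b}.$$

This is zero if $a=1$. For $a\ge2$, we use the identity

$$\frac{a-b}a\,\mu_{a,b}=(1-\rho)\mu_{a-1,b}.$$

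Apply the upper bound of (2) at size $a$, and then its lower bound at size $a-1$:

$$\sum_{b=1}^{a-1}\frac{a-b}a\,w_{a,b}\le\sum_{b=1}^{a-1}\big(4\mu_{a-1,b}q_b+3\ln K\big)\le16W_{a-1}+35A\ln K.$$

Minimality of $a$ gives $W_{a-1}<\tau_{a-1}$, so the right side is at most $51\tau_{a-1}$. The chosen model is therefore innocent with probability at most $51\tau_{a-1}/\tau_a=\delta/2$.

**Few members lie in crowded cells.** From now on, let $1\le k\le K$ and let the strategy be admissible. Put $\lambda=k/G\le sk/K$, and call a cell *crowded* if $b_c>4\lambda$.

Let $b_c^0$ be the count of pool $c$ before the traps are filled. It has mean $\lambda$ and variance at most $\lambda$. Since $(v-\lambda)_+\le v^2/(4\lambda)$ for all real $v$, the sum

$$R=\sum_{\text{pools }c}(b_c^0-2\lambda)_+$$

has mean at most $G/4$. Reassigning one member changes $R$ by at most one. By (A.2), $R\le G/2$ except with probability $e^{-G^2/(8k)}=O(K^{-1})$, and we assume this event as well.

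A crowded pool has $b_c\le b_c^0\le2(b_c^0-2\lambda)$. Hence crowded cells, traps included, contain at most $2R+\nu\le4G/3$ members.

**The decoder does not abstain.** Suppose step 1 names nobody. By Lemma 3.3(b), every occupied cell has

$$T_c\le(2b_c+1)Z\le3b_cZ.$$

By Lemma 3.3(c), the scores of the occupied cells total at least $8GZ$. Crowded cells contribute at most $4GZ$, and the remaining unflagged cells contribute at most $2GZ$. So flagged cells with $1\le b_c\le4\lambda$ contribute at least $2GZ$.

Each such cell contributes at most $12\lambda Z$, so there are at least $G/(6\lambda)$ of them. There are at most $2G$ cells altogether. Therefore some integer $b$ with $1\le b\le4\lambda\le A$ satisfies

$$q_b\ge\frac1{12\lambda}\ge\frac1{3A}.$$

We check that enough traps of size $b$ lie entirely inside $C$. Using $v\ln(1/v)\le1/e$, $\ln102+1/e<5$ and $L\ge\ln2$,

$$b\ln\frac{102}{\rho\delta}\le\frac{4sk}K\Big(L+\ln102+\ln\frac Kk\Big)\le4s(L+5)\le33sL\le\frac{\ln K}8.$$

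Thus $\mu_{b,b}=n\rho^b\ge K^{1/8}(102/\delta)^b$. Since $A=O(\ln K)$, (2) gives

$$W_b\ge w_{b,b}\ge\frac{K^{1/8}}{12A}\Big(\frac{102}\delta\Big)^b-2\ln K\ge\tau_b$$

for large $K$. So step 2 names a model.

The discarded events have total probability $O(K^{-1/3})\le\delta/2$. Adding the error $\delta/2$ of the final random choice proves both soundness and tracing. ∎

## 4. A Smaller Leading Term - Accusing by Weight

For Theorem 2.2 we use Tardos's arcsine encoder, with a modified form of the interleaving likelihood ratio of Laarhoven (2014) and the related score of Oosterwijk et al. (2015). The saving comes from naming a model at random in proportion to its weight. Then only the total weight of the coalition has to be large.

### 4.1. Construction

Fix $\kappa\in(0,1)$ with $2\kappa^{-4}<2+\varepsilon$. In this section, implied constants and $o(1)$ terms depend only on $\kappa$, and limits are as $K\to\infty$. Put

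$$L'=\ln\frac{2N}{K\delta}>1,\qquad M=\lceil2\kappa^{-4}K^2L'\rceil.$$

For large $K$ we have $M\le(2+\varepsilon)K^2L'$.

**Fingerprints.** Independently for each $t$, draw $u_t$ uniformly from $(0,\pi)$ and set $p_t=\sin^2(u_t/2)$. Draw the $X_{it}$ independently with mean $p_t$, and let

$$\sigma_{it}=\frac{X_{it}-p_t}{\sqrt{p_t(1-p_t)}},\qquad\tilde\sigma_{it}=\sigma_{it}\,\mathbb 1\{p_t(1-p_t)\ge K^{-3/2}\}.$$

Then $|\tilde\sigma_{it}|\le K^{3/4}$.

**Tracing.** With $\omega(u)=\pi/4+\kappa(u/2-\pi/4)$, define

$$v_1(u)=\kappa\cot\omega(u),\qquad v_0(u)=-\kappa\tan\omega(u).$$

These functions are bounded on $[0,\pi]$, satisfy $v_0<0<v_1$, and both solve

$$v'=-(\kappa^2+v^2)/2.\tag{4}$$

Query every key and give model $i$ the weight

$$\Lambda_i=\prod_t\Big(1+\frac{v_{y_t}(u_t)\tilde\sigma_{it}}K\Big).$$

For large $K$ all factors are positive. Abstain if $\sum_j\Lambda_j<2N/\delta$. Otherwise name model $i$ with probability $\Lambda_i/\sum_j\Lambda_j$.

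### 4.2. Security Analysis

*Proof of Theorem 2.2.* **Innocent models.** Let $i\notin C$. Given $y$ and all $u_t$, the variables $\tilde\sigma_{it}$ are independent and centered, so $\mathbb E\Lambda_i=1$. For every coalition and strategy, an innocent model is therefore named with probability at most

$$\frac\delta{2N}\sum_{i\notin C}\mathbb E\Lambda_i\le\frac\delta2.$$

It remains to bound the probability of abstaining by $\delta/2$, when $1\le k=|C|\le K$ and the strategy is admissible.

**One fingerprint.** Let $f:\{0,1\}^C\to\{0,1\}$ satisfy $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. Omit the index $t$, write $v=v_{f(x)}(u)$, and let sums over $i$ run over $C$. Define

$$\Gamma_f=\sum_i\ln(1+v\tilde\sigma_i/K),\qquad g(u)=\mathbb E[f(x)\mid u].$$

Since $dp/du=\sqrt{p(1-p)}$, we have $g'(u)=\mathbb E[f(x)\sum_i\sigma_i\mid u]$. By (4),

$$\begin{aligned}\mathbb E\Big[v\sum_i\sigma_i-\frac{v^2}2\,\Big|\,u\Big]&=(v_1-v_0)g'-\frac{gv_1^2+(1-g)v_0^2}2\\&=\big(gv_1+(1-g)v_0\big)'+\frac{\kappa^2}2.\end{aligned}$$

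As $g(0)=0$ and $g(\pi)=1$, averaging over $u$ yields

$$\mathbb E\Big[v\sum_i\sigma_i-\frac{v^2}2\Big]=\frac{v_1(\pi)-v_0(0)}\pi+\frac{\kappa^2}2\ge\frac{\kappa^2}2.\tag{5}$$

Because $|v\tilde\sigma_i/K|=O(K^{-1/4})$, expanding the logarithm gives

$$K\Gamma_f=v\sum_i\tilde\sigma_i-\Big(\frac12+o(1)\Big)\frac{v^2}K\sum_i\tilde\sigma_i^2.\tag{6}$$

We compare (6) with (5). Truncation depends only on $u$ and has probability $O(K^{-3/4})$, while $\mathbb E[\,|\sum_i\sigma_i|\mid u]\le\sqrt K$. So truncation changes the mean of the first term by $O(K^{-1/4})$.

For the second term, use $\tilde\sigma_i^2\le\sigma_i^2$, $\mathbb E[\sigma_i^2\mid u]=1$ and $\mathbb E[\sigma_i^4\mid u]\le1/(p(1-p))$. Since $k\le K$,

$$\mathbb E\Big(\frac1K\sum_i\sigma_i^2-1\Big)_+\le\mathbb E\Big|\frac1K\sum_i(\sigma_i^2-1)\Big|\le\mathbb E\min\Big\{2,\frac1{\sqrt{Kp(1-p)}}\Big\}=o(1)$$

by dominated convergence. Hence $K\,\mathbb E\Gamma_f\ge\kappa^2/2-o(1)$, uniformly in $f$ and $k$.

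Moreover, $\mathbb E(\sum_i\tilde\sigma_i)^2\le K$ and $\mathbb E(\sum_i\tilde\sigma_i^2)^2\le K^2+K^{5/2}$. By (6), $\mathbb E\Gamma_f^2=O(1/K)$. We also have $|\Gamma_f|=O(K^{3/4})$, so $B\Gamma_f$ is bounded for $B=K^{-3/4}$. For large $K$ it follows that

$$\mathbb Ee^{-B\Gamma_f}\le1-B\,\mathbb E\Gamma_f+O(B^2/K)\le\exp\Big(-\frac{B\kappa^3}{2K}\Big).\tag{7}$$

**All fingerprints.** Given the coalition's rows and coins, the $u_t$ are independent, and the law of $u_t$ depends only on $x_t$. The conditional mean of $\exp(-B\sum_i\ln\Lambda_i)$ is therefore a product of factors, each depending only on $(x_t,y_t)$.

Let $f(x)$ be an admissible answer that maximizes this factor at $x$. Bound each factor by its maximum and average over the independent columns. This gives

$$\mathbb E\exp\Big(-B\sum_i\ln\Lambda_i\Big)\le\big(\mathbb Ee^{-B\Gamma_f}\big)^M.$$

By (7) and Markov's inequality, for large $K$,

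$$\Pr\Big[\sum_i\ln\Lambda_i<KL'\Big]\le\exp\big(-K^{1/4}(\kappa^{-1}-1)L'\big)\le e^{-L'}\le\frac\delta2.$$

Outside this event, the arithmetic-geometric mean inequality gives

$$\sum_{i\in C}\Lambda_i\ge ke^{KL'/k}\ge Ke^{L'}=\frac{2N}\delta.$$

The second inequality uses $e^{(r-1)L'}\ge r$ for $r=K/k\ge1$. So the decoder does not abstain. ∎

## 5. Matching Attacks - The Lower Bound

**Proposition 5.1.** *Let $N\ge3$, $2\le K\le N$ and $0<\delta\le1/2$. Suppose a $(K,\delta)$-tracing scheme never queries more than $m$ distinct keys, or never places more than $m$ fingerprints in one model. Then $m=\Omega\big(K^2L^2/\ln(N/\delta)\big)$.*

The method is that of Tardos (2008): two coalitions differing in one member use smooth randomized strategies, and a Rényi divergence shows that they are hard to distinguish. We use strategies whose likelihood ratio per query is at most $1+O(1/K)$. This permits divergences of order about $1+\ln K/L$, as the full parameter range requires.

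*Proof.* We may take $m$ to be an integer. In all attacks below, different keys are answered independently given $X$, and a repeated key receives its earlier answer. The platform's randomness includes $X$.

**Case 1: $\min\{K,N/8\}\ge4$.** Let $k=2d+2$ be the largest even integer not exceeding this minimum. Then $d\ge1$ and $d\ge K/64$. Put

$$\ell=\ln\frac{N-k+1}{2k\delta},\qquad H=\ell+\ln(2k)\le\ln(N/\delta).$$

We have $\ell\ge\ln7$ and $\ell\ge L-1$, so $\ell\ge L/2$.

Choose a uniform $k$-set $C$ and a uniform $j\in C$, and let $D=C\setminus\{j\}$. Define $F(z)=\sin^2(\pi z/2)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Consider two experiments.

* Under $P_0$, the coalition is $D$. If $b$ of its members carry the queried fingerprint, it answers $1$ with probability $F\big((b-d)/(d+1)\big)$.
* Under $P_1$, the coalition is $C$. If $b'$ of its members carry it, it answers $1$ with probability $F\big((b'-d-1)/d\big)$.

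Both strategies are admissible. Let $E$ be the event that $j$ is named. Under $P_1$, given $C$, the model $j$ is uniform in $C$ and independent of the output. Under $P_0$, given $D$, it is uniform outside $D$ and independent of the output. Hence

$$P_1(E)\ge\frac1{2k},\qquad P_0(E)\le\frac\delta{N-k+1}=e^{-H}.\tag{8}$$

Fix $C$, $j$ and the platform's randomness, and consider one query. Here $b'\in\{b,b+1\}$. If $b\le d$ or $b=2d+1$, the experiments give the same deterministic answer. Call the other keys *informative*.

At most $2m$ informative keys are queried. This is immediate under the bound on queries. Under the bound per model, it holds because each informative fingerprint is carried by more than half of $D$.

For an informative key, the arguments of $F$ are

$$z=\frac{b-d}{d+1},\qquad z'\in\Big\{\frac{b-d-1}d,\ \frac{b-d}d\Big\}.$$

They satisfy

$$|z-z'|\le1/d,\qquad z'\le(1+1/d)z,\qquad1-z'\le(1+1/d)(1-z).$$

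Let $r$ be the likelihood ratio of the answer under $P_1$ against $P_0$. The sine is increasing and concave on $[0,\pi/2]$, so $\sqrt r\le1+1/d\le2$. The square roots of the two answer distributions are unit vectors at an angle of at most $\pi/(2d)$. Therefore

$$\mathbb E_0(r-1)^2\le9\,\mathbb E_0(\sqrt r-1)^2\le23/d^2.$$

For $2\le\alpha\le8d$, Taylor's theorem and $\mathbb E_0r=1$ now give

$$\mathbb E_0r^\alpha\le1+\frac{\alpha^2}2\,e^{2\alpha/d}\,\frac{23}{d^2}\le\exp(c_1\alpha^2/d^2),\qquad c_1=12e^{16}.$$

Let $\mathcal R$ be the likelihood ratio of the transcript. Its running $\alpha$-th power, divided by $\exp(c_1\alpha^2/d^2)$ for each informative key queried so far, is a supermartingale under $P_0$. Hence

$$\ln\mathbb E_0\mathcal R^\alpha\le2c_1m\alpha^2/d^2.\tag{9}$$

This bound persists after averaging over $C$, $j$ and the platform's randomness, which have the same law in both experiments.

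Take $\alpha=1+2H/\ell$. Then $3\le\alpha\le3+2\ln(4d+4)\le8d$, and also $\alpha\le3H/\ell$. Hölder's inequality gives $P_1(E)^\alpha\le P_0(E)^{\alpha-1}\,\mathbb E_0\mathcal R^\alpha$. By (8),

$$\ln\mathbb E_0\mathcal R^\alpha\ge(\alpha-1)H-\alpha\ln(2k)=(\alpha-1)\ell-\ln(2k)\ge H.$$

Comparison with (9) yields $m\ge d^2\ell^2/(18c_1H)$, as required.

**Case 2: $\min\{K,N/8\}<4$.** Now $K<32$, so it suffices to show $m=\Omega(\ln(N/\delta))$. First, $m\ge1$. Otherwise the output would not depend on the coalition, and some single model would be traced with probability at most $1/N<1/2$.

Let a uniform ordered pair $(i,j)$ of distinct models answer $1$ exactly when both carry the fingerprint. Given $j$ and the platform's randomness, at most $2^m$ transcripts are possible under either hypothesis. So $i$ is named with probability at most $2^m/(N-1)$, and by symmetry so is $j$. Since the success probability is at least $1/2$, we get $N\le5\cdot2^m$.

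Next fix three models, and let any two of them attack by copying a random member's bit on each key. Given the platform's randomness, consider the transcript produced by the bitwise majority of all three. Each pair agrees with this majority wherever its members agree, and its members disagree on at most $2m$ queried keys. So each pair produces this transcript with probability at least $4^{-m}$.

The output on that transcript is wrong for at least one of the three pairs. Hence $3\delta\ge4^{-m}$. Altogether, $N/\delta\le15\cdot8^m\le120^m$. ∎

## 6. Alternative Views

**Are Tardos codes already sufficient?** They have optimal order whenever $L=\Omega(\ln K)$, and in that range our improvement concerns only the leading term. Theorem 2.2 is consistent with the capacity results, because $\ln(N/K)\sim\ln N$ when $K$ is fixed.

**Are pools and traps practical?** Not with the present constants. The hypothesis of Proposition 3.1 already forces $K\ge2^{300}$, so the proposition settles an order of growth. We also do not claim that the leading term of Theorem 2.2 is optimal.

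**Is the threat model the right one?** Our tracing guarantees assume that a fingerprint common to the whole coalition is answered. They do not cover its removal by fine-tuning, although soundness still applies. Conversely, fixed attacks such as unanimous response and majority voting, treated in Proposition B.1 of (OML), admit much shorter codes (Laarhoven, 2014). We make no new claim about those attacks.

## 7. Conclusion

Under the marking assumption, we have determined up to absolute constants how many fingerprints are needed to name one member of a coalition, for all $N\ge3$, $2\le K\le N$ and $\delta\le1/2$. Section 3 goes below the order of Tardos codes for large coalitions, Section 4 improves the leading term for coalitions of polynomial size, and Section 5 gives the matching order from below. The exact leading constant for $K=N^\gamma$ is left open.

## A. Tail Bounds

**Standard inequalities.** If $Y$ is binomial or hypergeometric with mean $\mu$, then $\mathbb Ee^{\eta Y}\le\exp(\mu(e^\eta-1))$ for all real $\eta$. The hypergeometric case follows from Hoeffding (1963, Theorem 4). Markov's inequality with $\eta=\pm1$ gives

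$$\Pr\big[\mu/2-\ln K\le Y\le2\mu+\ln K\big]\ge1-2/K.\tag{A.1}$$

If $R$ is a function of $k$ independent variables, and changing one variable changes $R$ by at most one, then for $z>0$ (McDiarmid, 1989)

$$\Pr[R>\mathbb ER+z]\le e^{-2z^2/k}.\tag{A.2}$$

**Sums with adversarial coefficients.** The next bound is a form of the self-normalized inequality of Bercu & Touati (2008).

**Lemma A.1.** *Let $(V_t,D_t)$, $1\le t\le M$, be i.i.d., with $\mathbb E[D_t\mid V_t]=0$ and $\mathbb ED_t^4\le\beta^4$, where $\beta>0$. Let $y\in\{0,1\}^M$ be a function of $V_1,\dots,V_M$ and independent coins. Then for $z>0$,*

$$\Pr\Big[\sum_ty_tD_t>\beta\sqrt{6Mz}\Big]\le e^{-z}+\frac4M.$$

*Proof.* Put $U_t=D_t^2+\mathbb E[D_t^2\mid V_t]$. Then $\mathbb EU_t\le2\beta^2$ and $\mathbb EU_t^2\le4\beta^4$. By Chebyshev's inequality, $\sum_tU_t\le3\beta^2M$ except with probability $4/M$.

For real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. Indeed, the function $\ln(1+u+u^2/2)-u+u^2/2$ vanishes at zero, and its derivative has the sign of $u$.

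Condition on all $V_t$ and the coins, which leaves the $D_t$ independent and centered. Applying the inequality with $u=\eta y_tD_t$ and multiplying over $t$ gives

$$\mathbb E\exp\Big(\eta\sum_ty_tD_t-\frac{\eta^2}2\sum_tU_t\Big)\le1.$$

Take $\eta=\sqrt{2z/(3\beta^2M)}$. If $\sum_ty_tD_t>\beta\sqrt{6Mz}$ and $\sum_tU_t\le3\beta^2M$, the exponent exceeds $z$. By Markov's inequality, this has probability at most $e^{-z}$. ∎

## References

Amiri, E. and Tardos, G. High rate fingerprinting codes and the fingerprinting capacity. *SODA*, 2009.

Bercu, B. and Touati, A. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18, 2008.

Boneh, D. and Shaw, J. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 44(5), 1998.

Cai, T. T., Wang, Y., and Zhang, L. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

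Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Huang, Y.-W. and Moulin, P. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. *IEEE Transactions on Information Forensics and Security*, 2012. arXiv:1011.1261.

Laarhoven, T. Asymptotics of fingerprinting and group testing: Capacity-achieving log-likelihood decoders. arXiv:1404.2825, 2014.

Laarhoven, T. and de Weger, B. Optimal symmetric Tardos traitor tracing schemes. arXiv:1107.3441, 2011.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Nasery, A., Hayase, J., Brooks, C., Sheng, P., Tyagi, H., Viswanath, P., and Oh, S. Scalable fingerprinting of large language models. arXiv:2502.07760, 2025.

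OML. *Position: Can OpenAI be Truly "Open"? OML (Open, Monetizable, and Loyal AI) Is What You Need.* Manuscript.

Oosterwijk, J.-J., Škorić, B., and Doumen, J. A capacity-achieving simple decoder for bias-based traitor tracing schemes. *IEEE Transactions on Information Theory*, 2015.

Peikert, C., shelat, a., and Smith, A. Lower bounds for collusion-secure fingerprinting. *SODA*, 2003.

Steinke, T. and Ullman, J. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

Tardos, G. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008. Preliminary version in *STOC*, 2003.
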